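# THE LEAST PARAMETER OF WEIGHTED CHOLESKY BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua defined weighted centers for semidefinite programming by weighting the logarithms of Cholesky pivots, and observed that an optimal barrier of every homogeneous cone is a restriction of such a weighted barrier. We ask how small the parameter of a self-concordant barrier of this form can be for other cones, allowing all positive weights and all representations by a linear matrix inequality without auxiliary variables. For a polyhedral cone of dimension $d\ge2$ with $n$ facets, the weights of linear programming give nothing below $n$. We show that Cholesky weights give at most $C_d\,n^{2/3}(\log n)^{d-1}$, with no bound claimed on the order of the representation. The exponent is sharp: every smaller exponent fails in some fixed dimension. We also show that, in arbitrarily large dimensions $d$, some representable hyperbolicity cones have a barrier with parameter $4$, while every self-concordant weighted barrier for them has parameter at least $\exp(c\,d^{1/6}/\log d)$.

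**Key words.** weighted center, self-concordant barrier, Cholesky decomposition, semidefinite representation, polyhedral cone, hyperbolic programming

**AMS subject classifications.** 90C22, 90C25, 90C51

## 1. Introduction

This paper studies how far the weights of semidefinite programming (SDP) can reduce the parameter of a barrier. We consider problems of the form

$$\inf\ c^Tx\quad\text{subject to}\quad \mathcal Ax=b,\quad x\in\operatorname{cl}(K),$$

where $K\subset\mathbb R^d$ is an open, pointed, convex cone with an *SDP representation*. By this we mean a linear map $M:\mathbb R^d\to\mathbb S^r$ such that $K=\{x:M(x)\succ0\}$.

Let $L_X$ be the Cholesky factor of $X\succ0$, and call $(L_X)_{ii}^2$ the $i$th *pivot* of $X$. A *weighted barrier* for $K$ is a function

$$F(x)=-\sum_{i=1}^r w_i\log (L_{M(x)})_{ii}^2,\qquad w_1,\dots,w_r>0. \tag{1.1}$$

These are the restrictions of the barriers introduced by Chua [5]; the orthogonal transformations used there can be absorbed into $M$. The map $M$ sends the central path of $F$ to a weighted central path of the SDP reformulation. Algorithms that follow weighted paths are given in [6, 7].

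The function (1.1) is logarithmically homogeneous with parameter $|w|=\sum_iw_i$. When it is self-concordant, its central path can be followed in $O(\sqrt{|w|}\log(1/\varepsilon))$ Newton steps [16], whatever the order $r$. We therefore define the *weighted parameter*

$$\omega(K)=\inf\{|w| : M\text{ represents }K\text{ and (1.1) is self-concordant}\}.$$

Unit weights give $\omega(K)\le r$, but other weights can do much better. For example, with $x\in\mathbb R^N$, the representation $\left(\begin{smallmatrix}tI&x\\x^T&t\end{smallmatrix}\right)$ and the weights $(1/N,\dots,1/N,1)$ give $-\log(t^2-\|x\|^2)$, whose parameter is $2$. More generally, Chua [5, section 4.3] observed that every homogeneous cone has a self-concordant weighted barrier whose parameter is the rank of the cone. By Güler and Tunçel [11], no self-concordant barrier does better. To our knowledge, it has not been asked what the weights achieve for other cones.

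Every $d$-dimensional cone has a self-concordant barrier with parameter $d$ [12]. The barriers of Lee and Sidford [15], and the matrix version of Song and Zhang [20], obtain small parameters from weights that vary with the point, whereas the weights in (1.1) are fixed. In linear programming (LP), fixed weights save nothing, since every facet needs weight at least one.

For hyperbolicity cones, Brändén [3] showed that a hyperbolic barrier need not be a multiple of a log-determinant. The cone itself need not have an SDP representation [17], but it has one when the polynomial is strictly hyperbolic, by a theorem of Kummer and Netzer [14]. Raghavendra, Ryder, Srivastava, and Weitz [18] proved exponential lower bounds on $r$ for polynomials of growing degree. As the example above shows, a large order does not by itself force a large $\omega(K)$.

We prove three results.

1. Every polyhedral cone of dimension $d\ge 2$ with $n$ facets satisfies $\omega(K)\le C_d\,n^{2/3}(\log n)^{d-1}$ (Theorem 7). We do not bound the order of the representation, so this is not a statement about running time.
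2. For each $\alpha<2/3$, some fixed dimension contains polyhedral cones with arbitrarily large numbers $n$ of facets and with $\omega(K)\ge n^\alpha$ (Theorem 9). In particular, $\omega(K)$ is not bounded by any function of the dimension.
3. For all large $d=4m+1$, the cone of some strictly hyperbolic quartic in $d$ variables has $\omega(K)\ge\exp(c\,d^{1/6}/\log d)$, although it has a barrier with parameter $4$ (Theorem 12).

On the way to the third result we show that approximating these quartic cones within a certain constant factor requires a linear matrix inequality of order $\exp(c\,d^{1/6})$. The counting argument of [18] permits only exponentially small errors, and its bound is polynomial when the degree is fixed.

Section 2 reduces self-concordance of weighted barriers to a lower bound on the Hessian. Sections 3 and 4 prove the two bounds for polyhedral cones, and section 5 treats hyperbolicity cones.

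**Notation and conventions.** We write $\mathbb S^r$ for the real symmetric matrices of order $r$, and $X_{[i]}$ for the leading principal submatrix of order $i$. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. Self-concordance means $|F'''(x)[y,y,y]|\le2F''(x)[y,y]^{3/2}$. For $x\in K$ we put

$$|y|_x=\inf\{\lambda>0:\lambda x\pm y\in K\}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The constants $c_d$ and $C_d$ depend only on $d$.

## 2. Self-concordance of weighted barriers

We first consider a single pivot. The last pivot of $X\in\mathbb S^r$, $X\succ0$, equals $1/(u^TX^{-1}u)$, where $u$ is the last coordinate vector.

**LEMMA 1.** *Let $X\succ0$ and $V\in\mathbb S^r$. Put $\hat V=L_X^{-1}VL_X^{-T}$, $f(\tau)=\log\big(u^T(X+\tau V)^{-1}u\big)$, and*

$$m_2=\|\hat Vu\|^2=\frac{\|X^{-1/2}VX^{-1}u\|^2}{u^TX^{-1}u}.$$

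*Then $m_2\le f''(0)\le2m_2$ and $|f'''(0)|\le14\|\hat V\|f''(0)$.*

*Proof.* The vector $L_X^{-1}u$ is a multiple of $u$. This gives the second formula for $m_2$, and shows that $f(\tau)=f(0)+\log\big(u^T(I+\tau\hat V)^{-1}u\big)$. With $m_j=u^T\hat V^ju$, expansion gives

$$f''(0)=2m_2-m_1^2,\qquad f'''(0)=-6m_3+6m_1m_2-2m_1^3 .$$

Now use $m_1^2\le m_2$, $|m_1|\le\|\hat V\|$, and $|m_3|\le\|\hat V\|m_2$. □

In particular, each summand of (1.1) is convex. Note also that congruence by a fixed lower triangular matrix with positive diagonal changes each summand by a constant. We may therefore normalize $M$ to equal $I$ at any chosen point of $K$.

**PROPOSITION 2.** *If a weighted barrier $F$ is self-concordant, then*

$$F''(x)[y,y]\ge|y|_x^2\qquad\text{for all }x\in K,\ y\in\mathbb R^d. \tag{2.1}$$

*Conversely, if (2.1) holds, then $49F$ is self-concordant.*

*Proof.* Near a boundary point of $K$, the pivots are bounded above and their product tends to zero, so $F\to\infty$. The first claim is then the containment of the Dikin ellipsoid in $K$ [16, Theorem 2.1.1].

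For the converse, apply Lemma 1 to each pair $M(x)_{[i]}$, $M(y)_{[i]}$, for which $\|\hat V\|\le|y|_x$. Summing with the weights gives

$$|F'''(x)[y,y,y]|\le14|y|_xF''(x)[y,y]\le14F''(x)[y,y]^{3/2}.\qquad\square$$

Taking $y=x$ in (2.1) shows that $\omega(K)\ge1$. For polyhedral cones, the most obvious choices of weights give no saving.

**PROPOSITION 3.** *Let $K$ be polyhedral with $n$ facets, and let (1.1) be self-concordant. If the weights are nonincreasing, or if $M$ is diagonal, then $|w|\ge n$.*

*Proof.* A diagonal $M$ can be reordered, so assume that the weights are nonincreasing. With $w_{r+1}=0$ and $\beta_i=w_i-w_{i+1}\ge0$, we have $F=-\sum_i\beta_i\log\det M_{[i]}$ and $|w|=\sum_ii\beta_i$.

Suppose that the linear form of facet $j$ divides $\det M_{[i]}$ exactly $\mu_{ij}$ times. Letting $x$ approach a generic point of that facet in (2.1) gives $\sum_i\beta_i\mu_{ij}\ge1$. Sum over $j$ and use $\sum_j\mu_{ij}\le i$. □

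## 3. Weighted barriers for polyhedral cones

Let $K=\{x\in\mathbb R^d:a_i^Tx>0,\ i=1,\dots,n\}$, with one inequality for each facet. For $x\in K$ and a direction $y$, write

$$s_i=a_i^Tx,\qquad h_i=a_i^Ty/s_i, \tag{3.1}$$

so that $|y|_x=\|h\|_\infty$.

Suppose that $\|h\|_\infty=1$. The function $-n^{-1/3}\sum_i\log s_i$ already satisfies (2.1) in the direction $y$ when $\|h\|^2\ge n^{1/3}$. In every other case $\|h\|_1\le n^{2/3}$. We shall construct a few pivots whose Hessians in these directions are about $n^{-2/3}$ or more.

### 3.1. Series-parallel functions

The parallel sum of two positive functions is $\phi:\psi=(\phi^{-1}+\psi^{-1})^{-1}$; see [1]. Let $\mathcal B$ be the smallest class of functions of $s\in\mathbb R^n_{++}$ that contains the coordinates and is closed under positive multiples, sums, and parallel sums.

Each $\phi\in\mathcal B$ is the effective conductance between two terminals of a connected network whose edge conductances are positive multiples of the $s_i$. Delete one terminal from the Laplacian of the network, and list the other terminal last. The resulting matrix $\Lambda_\phi(s)$ is linear in $s$ and positive definite for $s>0$, and its last pivot is $\phi(s)$. Such networks were used to construct SDP representations in [4].

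Let $\bar{\mathcal B}$ consist of the positive functions that are locally uniform limits of members of $\mathcal B$. It is closed under the same operations. It is also closed under weighted geometric means, by the classical formula (see [13])

$$\phi^{1-\epsilon}\psi^\epsilon=\frac{\sin\pi\epsilon}{\pi}\int_0^\infty(\lambda\phi:\psi)\,\lambda^{\epsilon-2}\,d\lambda,\qquad0<\epsilon<1 .$$

For $s>0$ and $h\in\mathbb R^n$, let $s(\tau)$ have the entries $s_i(1+\tau h_i)$, and put

$$D_\phi(s,h)=-\frac{d^2}{d\tau^2}\log\phi(s(\tau))\Big|_{\tau=0}.$$

**LEMMA 4.** *Let $\|h\|_\infty\le1$.*

1. *If $\phi,\psi\in\mathcal B$ and $|\log\phi(s(\tau))-\log\psi(s(\tau))|\le\eta\le1/8$ for $|\tau|\le1/2$, then $|D_\phi(s,h)-D_\psi(s,h)|\le C\eta^{1/3}$.*
2. *If $\phi_j\in\mathcal B$ converge locally uniformly to a smooth positive function $\psi$, then $D_{\phi_j}\to D_\psi$ uniformly on compact sets of such pairs $(s,h)$.*

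*Proof.* Apply Lemma 1 to $\Lambda_\phi(s(\tau))$ for $|\tau|\le1/2$. Here $\|\hat V\|\le2$, so the third derivative of $-\log\phi(s(\tau))$ is bounded by an absolute constant. Hence $D_\phi(s,h)$ differs by at most $C\tau$ from the central second difference quotient with step $\tau$. The first claim follows with $\tau=\eta^{1/3}$. For the second, let $j\to\infty$ and then $\tau\to0$. □

### 3.2. Random pivoting

The next construction encodes a randomized elimination in a single function. Each row is drawn with probability roughly proportional to its distance from the span of the earlier rows, as in the adaptive sampling of [8].

**LEMMA 5.** *Let $n\ge8d$ and $J\subseteq\{1,\dots,n\}$, and let $\bar a_i\in\mathbb R^d$, $i\in J$, be nonzero vectors, where $J\ne\emptyset$. There is a smooth $\psi\in\bar{\mathcal B}$, depending only on $s_J$, such that*

$$D_\psi(s,h)\ge\gamma\,\frac{\|h_J\|_\infty^3}{\|h_J\|_1},\qquad\gamma=c_d(\log n)^{1-d},$$

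*whenever $s>0$, $h_J\ne0$, and $h_i=\bar a_i^Ty/s_i$ for all $i\in J$ and some $y\in\mathbb R^d$.*

*Proof.* All indices range over $J$. Let $k$ be the rank of the vectors $\bar a_i$, and put $b_i=\bar a_i/s_i$ and $\epsilon=1/(5d\log n)$.

*Construction.* Let $U$ be a subspace of dimension less than $k$ spanned by some of the $\bar a_i$. Put $\delta_i(U)=\operatorname{dist}(b_i,U)$, and write $U+i$ for $U+\mathbb R\bar a_i$. Define recursively

$$Z_U=\begin{cases}\displaystyle\sum_i\delta_i(U)&\text{if }\dim U=k-1,\\[2mm]\displaystyle\sum_{i:\,\bar a_i\notin U}\delta_i(U)^{1-\epsilon}Z_{U+i}^{\,\epsilon}&\text{if }\dim U<k-1.\end{cases}$$

For $\bar a_i\notin U$, the function $1/\delta_i(U)$ is a positive multiple of $s_i$. Thus every $1/Z_U$ is smooth and lies in $\bar{\mathcal B}$. We take $\psi=1/Z_{\{0\}}$.

Fix $s$. Let $p_i(U)$ be the $i$th summand of $Z_U$ divided by $Z_U$, with $p_i(U)=0$ if $\bar a_i\in U$. Starting from $U_0=\{0\}$, draw $i_{t+1}$ with probabilities $p_i(U_t)$, and set $U_{t+1}=U_t+i_{t+1}$.

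Along $s(\tau)$ we have $(\log\delta_i)''=h_i^2$ at $\tau=0$. The second derivative of $\log\sum_ie^{f_i}$ is at least the average of the $f_i''$ with weights proportional to $e^{f_i}$. Applying this at each level, and using $1-\epsilon\ge\epsilon$, gives

$$D_\psi(s,h)\ \ge\ \epsilon^{d-1}\,\mathbb E\sum_{t=1}^kh_{i_t}^2\ =\ \epsilon^{d-1}\sum_jh_j^2\ \mathbb E\sum_{t=0}^{k-1}p_j(U_t). \tag{3.2}$$

*Comparison of $p_i$ with $\delta_i$.* Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the nonzero singular values of the matrix with rows $b_i$. Suppose that $\dim U=t$, and put $\lambda_i=\delta_i(U)/\sigma_{t+1}$. Let $v(U)$ be the largest volume spanned by $t$ of the $b_i$ lying in $U$, divided by $\sigma_1\cdots\sigma_t$, with $v(\{0\})=1$. The extremal properties of singular values give

$$v(U)\lambda_i\le v(U+i)\le1\quad(\bar a_i\notin U),\qquad\max_i\lambda_i\ge n^{-1/2}.$$

Put $\zeta_{k-1}=\sigma_k$, and $\zeta_t=\sigma_{t+1}^{1-\epsilon}\zeta_{t+1}^\epsilon$ for $t<k-1$. We claim that

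$$n^{-1/2}\le Z_U/\zeta_t\le n^2/v(U). \tag{3.3}$$

For $t=k-1$ this holds because $Z_U/\zeta_t=\sum_i\lambda_i$. For smaller $t$, the summands $\pi_i$ of $Z_U/\zeta_t$ satisfy, by downward induction,

$$n^{-\epsilon/2}\lambda_i^{1-\epsilon}\le\pi_i\le\big(n^2/v(U)\big)^\epsilon\lambda_i^{1-2\epsilon}.$$

Together with $\lambda_i\le1/v(U)$, these inequalities prove (3.3). With $\Theta=n/v(U)$ they also give

$$\Theta^{-\epsilon}\lambda_i\le\pi_i\le\Theta^{2\epsilon}\lambda_i^{1-2\epsilon}. \tag{3.4}$$

The bounds (3.4) hold for $t=k-1$ as well, where $\pi_i=\lambda_i$.

Call a draw $i$ *regular* if $\lambda_i\ge n^{-5}$. Suppose that all earlier draws were regular. Then $\Theta\le n^{5d}$, so $\Theta^\epsilon\le e$. By (3.3) and (3.4), the next draw is irregular with probability at most $e^4n^{-7/2}\le1/(4d)$. Moreover, a regular $i$ has $\pi_i\le e^4\lambda_i$, and so

$$\frac{\delta_j(U)}{\delta_i(U)}\le e^5\,\frac{p_j(U)}{p_i(U)}\qquad\text{for all }j. \tag{3.5}$$

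*Elimination.* Let $y_t$ be the orthogonal projection of $y$ onto $U_t^\perp$, and put $h_j^{(t)}=b_j^Ty_t$. Then $h^{(0)}=h_J$ and $h^{(k)}=0$.

Let $i=i_{t+1}$, and let $z$ be a unit vector in $U_{t+1}\cap U_t^\perp$. Then $y_t-y_{t+1}=(z^Ty)z$, $|h_i^{(t)}|=\delta_i(U_t)|z^Ty|$, and $|b_j^Tz|\le\delta_j(U_t)$. Hence

$$|h_j^{(t+1)}-h_j^{(t)}|\le\frac{\delta_j(U_t)}{\delta_i(U_t)}\,|h_i^{(t)}| .$$

By Markov's inequality, $|h_i^{(t)}|/p_i(U_t)\le4d\|h^{(t)}\|_1$ with conditional probability at least $1-1/(4d)$. So with probability at least $1/2$, every draw is regular and satisfies this bound. On that event, (3.5) gives

$$|h_j^{(t+1)}-h_j^{(t)}|\le\beta\,p_j(U_t)\,\|h^{(t)}\|_1\quad\text{for all }j,t,\qquad\text{where }\beta=4e^5d .$$

Summing over $j$ yields $\|h^{(t)}\|_1\le(1+\beta)^t\|h_J\|_1$. Summing over $t$ then yields

$$|h_j|\le(1+\beta)^d\,\|h_J\|_1\sum_tp_j(U_t).$$

Therefore $\mathbb E\sum_tp_j(U_t)\ge|h_j|/\big(2(1+\beta)^d\|h_J\|_1\big)$. Substituting this in (3.2) proves the lemma. □

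### 3.3. Passage to a finite representation

The function in Lemma 5 is only a limit of pivots, and the approximation is controlled only while the ratios of the slacks stay bounded. We remove this restriction by separating the slacks according to their size.

For an index set $P$, let $\Pi_P$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in P\}$. Call $P$ a *flat* if it contains every $j$ for which $a_j$ lies in this span. Its *rank* is the dimension of the span. Choose $R_0\ge1$, depending on $K$, such that

$$|a_j^T\Pi_Py|\le R_0\max_{i\in P}|a_i^Ty|\qquad\text{for all }j,\ P,\ y, \tag{3.6}$$

where an empty maximum is zero. In particular, if $a_j\in\operatorname{span}\{a_i:i\in P\}$, then $s_j\le R_0\max_{i\in P}s_i$ throughout $K$.

**LEMMA 6.** *Let $n\ge8d$. For each $R\ge R_0$ there are $R'>R$ and a set $\Phi_R\subset\mathcal B$ of at most $d^2$ functions with the following property. Let $s$ and $h$ be as in (3.1), with $|h_j|=\|h\|_\infty=1$ and $\|h\|_1\le n^{2/3}$. If*

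$$\max\{s_i/s_j,\ s_j/s_i\}\notin(R,R')\qquad\text{for all }i, \tag{3.7}$$

*then $D_\phi(s,h)\ge\gamma n^{-2/3}/2$ for some $\phi\in\Phi_R$.*

*Proof.* Put $\eta=\gamma n^{-2/3}/6$. For each pair of flats $P\subsetneq Q$, apply Lemma 5 with $J=Q\setminus P$ and $\bar a_i=a_i-\Pi_Pa_i$, and call the result $\bar\psi_{PQ}$. By Lemma 4 there is $\psi_{PQ}\in\mathcal B$, depending only on $s_J$, such that

$$|D_{\psi_{PQ}}-D_{\bar\psi_{PQ}}|\le\eta\quad\text{on }[1/R,R]^J\times[-1,1]^J .$$

These functions are fixed before $R'$ is chosen.

Let $\Gamma=\sqrt{R'}$. For $0\le k<l\le d$, let $\phi_{kl}$ be the parallel sum, over all flats $P\subset Q$ of ranks $k$ and $l$, of the functions

$$\chi_{PQ}=\psi_{PQ}+\Gamma\sum_{i\in P}s_i+\Gamma^{-1}\sum_{i\in Q}s_i .$$

We show that the functions $\phi_{kl}$ have the required property once $R'$ is large. All estimates below are uniform in $s$ and $h$.

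By homogeneity assume that $s_j=1$, and take $R'>R_0R$. By (3.6) and (3.7), the sets

$$P=\{i:s_i\le1/R'\},\qquad Q=\{i:s_i\le R\}$$

are flats, of ranks $k<l$ say. The set $J=Q\setminus P$ contains $j$, and $s_J\in[1/R,R]^J$.

By (3.6), $|h_i-\bar a_i^Ty/s_i|\le RR_0/R'$ for $i\in J$. For large $R'$, Lemma 5 and uniform continuity therefore give $D_{\bar\psi_{PQ}}(s,h)\ge\gamma n^{-2/3}-\eta$. Hence

$$D_{\psi_{PQ}}(s,h)\ge\gamma n^{-2/3}-2\eta .$$

Now consider the segment $s(\tau)$, $|\tau|\le1/2$. On it, $\psi_{PQ}$ lies between positive constants independent of $R'$, and $\chi_{PQ}=\psi_{PQ}+O(1/\Gamma)$. Any other pair $P'\subset Q'$ of flats with the same ranks has $P'\not\subseteq P$ or $Q'\not\subseteq Q$. In the first case $\chi_{P'Q'}\ge\Gamma/(2R)$, and in the second $\chi_{P'Q'}\ge\Gamma/2$.

Thus $\log\phi_{kl}-\log\psi_{PQ}=O(1/\Gamma)$ on the segment. For large $R'$, Lemma 4 gives $D_{\phi_{kl}}(s,h)\ge\gamma n^{-2/3}-3\eta$, as required. □

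We can now prove the upper bound.

**THEOREM 7.** *Every open, pointed, polyhedral cone $K\subset\mathbb R^d$, $d\ge2$, with $n$ facets satisfies*

$$\omega(K)\le C_d\,n^{2/3}(\log n)^{d-1}.$$

*Proof.* Since $\omega(K)\le n$, we may assume that $n\ge8d$. Starting from $R_0$, let $R_t'$ be given by Lemma 6 for $R=R_t$, and put $R_{t+1}=R_0R_t'$. Let $\Phi=\Phi_{R_0}\cup\dots\cup\Phi_{R_d}$.

For every $x\in K$ and every $j$, condition (3.7) holds for one of the pairs $(R_t,R_t')$, $0\le t\le d$. Otherwise there would be $d+1$ slacks that differ pairwise by factors greater than $R_0$. If they are listed in increasing order, then by (3.6) none of the corresponding $a_i$ lies in the span of the preceding ones. This is impossible in $\mathbb R^d$.

By Lemma 6 and the observation following (3.1), the function

$$F(x)=-n^{-1/3}\sum_{i=1}^n\log s_i-\frac{2n^{2/3}}{\gamma}\sum_{\phi\in\Phi}\log\phi(s)$$

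satisfies (2.1). It has the form (1.1) for the representation

$$M(x)=\operatorname{Diag}(s)\oplus\bigoplus_{\phi\in\Phi}\Lambda_\phi(s),$$

except that some weights are zero. Replacing these by arbitrarily small positive weights preserves (2.1), because every summand is convex. Proposition 2 now gives $\omega(K)\le49n^{2/3}\big(1+2d^2(d+1)/\gamma\big)$. □

## 4. Sharpness of the exponent

We construct a polyhedron that resembles the epigraph of the $\ell_1$-norm, with a smaller copy of the same construction placed on each of the $2^N$ facets of that epigraph. We show that a weighted barrier loses most of its Hessian on passing to a typical copy.

Fix a large integer $N$, and put $\kappa=N^{-2}$ and $\rho=2^{-N/3}$, so that $\rho N\le1/2$. Define $g_0(\xi)=|\xi|$ and

$$g_{l+1}(\xi)=(1-2\kappa)|\xi|+\rho\kappa\Big[g_l\Big(\frac{\xi-1}{\rho}\Big)+g_l\Big(\frac{\xi+1}{\rho}\Big)\Big].$$

By induction, $g_l$ is even, convex, and $1$-Lipschitz. It has $2^{l+1}$ linear pieces, and its slope on $[2,\infty)$ is $1$. For $x\in\mathbb R^N$ put $G_l(x)=\sum_jg_l(x_j)$, and let

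$$W_l=\{(t,x):t>G_l(x),\ \|x\|_\infty\le N\},\qquad z_l=(G_l(0)+N,\,0).$$

For $a\in\{\pm1\}^N$ and $\|x\|_\infty\le N$, the recursion gives

$$G_{l+1}(a+\rho x)=\beta_l+(1-\kappa)\rho\,a^Tx+\rho\kappa\,G_l(x),$$

where $\beta_l$ does not depend on $a$ or $x$. Hence the affine map

$$T_{l,a}(t,x)=\big(\beta_l+(1-\kappa)\rho\,a^Tx+\rho\kappa t,\ \ a+\rho x\big)$$

sends $W_l$ into $W_{l+1}$, and multiplies the height above the graph by $\rho\kappa$. We write $\Delta$ for the Laplacian in $(t,x)$.

**LEMMA 8.** *Let $M(t,x)$ be an affine symmetric matrix function that is positive definite on $W_{l+1}$, and let $f$ be minus the logarithm of its last pivot. If $a$ is uniformly distributed on $\{\pm1\}^N$, then*

$$\mathbb E\,\Delta(f\circ T_{l,a})(z_l)\le CN^8\rho^2\,\Delta f(z_{l+1}).$$

*Proof.* Normalize $M$ so that

$$M\big(z_{l+1}+(t,x)\big)=I+tE_0+\sum_{j=1}^Nx_jE_j .$$

A step of length $N$ from $z_{l+1}$, in either direction along any coordinate axis, ends in $\operatorname{cl}(W_{l+1})$. So $\|E_j\|\le1/N$ for $0\le j\le N$. With $u$ the last coordinate vector, Lemma 1 gives

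$$\mathcal E:=\sum_{j=0}^N\|E_ju\|^2\le\Delta f(z_{l+1}).$$

Put $z=T_{l,a}(z_l)$. Since $1-2\kappa\le g_{l+1}(1)-g_{l+1}(0)\le1$, we have $z=z_{l+1}+(-\theta N,a)$, where $|\theta|\le2\kappa$ and $\theta$ does not depend on $a$. Thus

$$M(z)=I-B,\qquad B=\theta NE_0-\sum_{j=1}^Na_jE_j,\qquad\|B\|\le1+2\kappa .$$

The point $z$ has height $\rho\kappa N$ above the graph of $G_{l+1}$. It follows that $z+\frac12\rho\kappa(z-z_{l+1})$ lies in $W_{l+1}$, and so $(1+\frac12\rho\kappa)B\preceq I$. Consequently $Y=(I-B)^{-1}$ satisfies

$$\tfrac13I\preceq Y\preceq\Gamma I,\qquad\Gamma=3N^2/\rho .$$

The linear part of $T_{l,a}$ has norm at most $2\rho\sqrt N$. Convexity of $f$ and Lemma 1 give

$$\Delta(f\circ T_{l,a})(z_l)\le4N\rho^2\Delta f(z)\le24N\rho^2\sum_{j=0}^N\|Y^{1/2}E_jYu\|^2. \tag{4.1}$$

We estimate the right-hand side by expanding powers of $B$ into words, as in the usual proof of Khintchine's inequality. A word of length $\ell\ge2$ satisfies

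$$|u^TE_{j_1}\cdots E_{j_\ell}u|\le\mathcal EN^{2-\ell},$$

and every monomial in $a$ has expectation $0$ or $1$. Put $\mu_p=\mathbb E\big(2\kappa+\frac1N\sum_ja_j\big)^{2p}$. Comparing the expansions term by term gives

$$\mathbb E\|B^pE_jB^qu\|^2\le\mathcal E\mu_{p+q}\quad(p,q\ge0),\qquad\mathbb E\|B^pu\|^2\le N^2\mathcal E\mu_p\quad(p\ge1). \tag{4.2}$$

Let $k=N^2$. For $p\le2k$ we have $\mu_p\le(1+2\kappa)^{4k}\le C$. Unless all the $a_j$ are equal, $|2\kappa+\frac1N\sum_ja_j|\le1-1/N$. Hence $\mu_p\le C2^{-N}$ for $k\le p\le2k$.

We shall use the two relations

$$Y=\sum_{q=0}^{k-1}B^q+YB^k,\qquad Y\preceq kI+16\Gamma B^{2k}.$$

To check the second, let $\lambda$ be an eigenvalue of $B$. If $\lambda\le1-1/k$, then $(1-\lambda)^{-1}\le k$. Otherwise $\lambda^{2k}\ge1/16$.

These relations, (4.2), and the triangle inequality in $L^2$ yield

$$\big(\mathbb E\|Y^{1/2}E_jYu\|^2\big)^{1/2}\le\mathcal E^{1/2}\Big[\sum_{q=0}^{k-1}(k\mu_q+16\Gamma\mu_{k+q})^{1/2}+(\Gamma^3\mu_k)^{1/2}\Big].$$

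Since $\Gamma^32^{-N}=27N^6$ and $\Gamma2^{-N}\le3N^2$, the bracket is at most $CN^3$. Substitution in (4.1) completes the proof. □

**THEOREM 9.** *For each $\alpha<2/3$ there is a dimension $d$ with the following property. For infinitely many $n$, some polyhedral cone $K\subset\mathbb R^d$ with $n$ facets has $\omega(K)\ge n^\alpha$.*

*Proof.* We may assume that $\alpha>0$. Choose $N$ so large that the factor $\eta=CN^8\rho^2$ of Lemma 8 is less than $2^{-\alpha N}$. For an integer $\ell\ge1$ let

$$K=\{(x_0,t,x)\in\mathbb R^{N+2}:x_0>0,\ t>x_0G_\ell(x/x_0)\}.$$

This is a pointed polyhedral cone with $n=2^{(\ell+1)N}+1$ facets. Let $F$ be a self-concordant weighted barrier for $K$, restricted to $x_0=1$. Lemma 1 and the bound $\|E_j\|\le1/N$ give

$$\Delta F(z_\ell)\le2(N+1)|w|/N^2 .$$

Apply Lemma 8 to each leading principal submatrix, and sum with the weights. This gives an $a$ such that $\Delta(F\circ T_{\ell-1,a})(z_{\ell-1})\le\eta\,\Delta F(z_\ell)$. The function $F\circ T_{\ell-1,a}$ has the same form as $F$, with an affine matrix function that is positive definite on $W_{\ell-1}$, so the step can be repeated. After $\ell$ steps we have a composition $T$ of the maps $T_{l,a}$ such that

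$$\Delta(F\circ T)(z_0)\le\eta^\ell\cdot2(N+1)|w|/N^2 .$$

The point $T(z_0-(N,0))$ lies on the graph of $G_\ell$, and hence on the boundary of $K$. So (2.1) gives $\partial_t^2(F\circ T)(z_0)\ge N^{-2}$. By convexity the other terms of the Laplacian are nonnegative. Therefore $|w|\ge\eta^{-\ell}/(2N+2)$, which exceeds $n^\alpha$ for all large $\ell$. □

## 5. Application to hyperbolic programming

A homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and $t\mapsto p(x+te)$ has only real roots for every $x$. It is *strictly hyperbolic* if these roots are simple whenever $x\notin\mathbb Re$. The component of $\{p>0\}$ that contains $e$ is its hyperbolicity cone. We use three known facts about this cone.

- It is convex [9].
- The function $-\log p$ is a self-concordant barrier for it, with parameter $\deg p$ [10].
- It has an SDP representation if $p$ is strictly hyperbolic [14, Theorem 1].

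Homogeneous cones are hyperbolicity cones [10], so one might hope that Chua's observation extends to all hyperbolicity cones with an SDP representation. We show that it fails already in degree four.

### 5.1. From a small parameter to a small approximate representation

**LEMMA 10.** *Let $\nu$ be a norm on $\mathbb R^N$. Suppose that the cone $\{(t,x):t>\nu(x)\}$ has a self-concordant weighted barrier with parameter $\vartheta$. Let $0<\epsilon<1/2$ and $k=\lceil\epsilon^{-1}\log(12\vartheta/\epsilon)\rceil$. Then there is a linear map $B:\mathbb R^N\to\mathbb S^r$ with $r\le2(N+1)^k$ and*

$$(1-2\epsilon)\,\nu(x)\le\lambda_{\max}(B(x))\le\nu(x)\qquad\text{for all }x. \tag{5.1}$$

*Proof.* Normalize the representation to $M(t,x)=tI-A(x)$, so that $\|A(x)\|=\nu(x)$. Put

$$\hat A(x)=\bigoplus_iA(x)_{[i]},\qquad u=\bigoplus_i\sqrt{w_i/\vartheta}\;u_i,$$

where $u_i$ is the last coordinate vector of $\mathbb R^i$. Then $\|u\|=1$ and $\|\hat A(x)\|=\nu(x)$.

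Fix $x$ with $\nu(x)=1$. Let $\sigma_i$ be the spectral measure of $A(x)_{[i]}$ at $u_i$. Then $\sigma=\sum_iw_i\sigma_i/\vartheta$ is the spectral measure of $\hat A(x)$ at $u$. All of these are probability measures on $[-1,1]$, and

$$F(t,x)=\sum_iw_i\log f_i(t),\qquad f_i(t)=\int\frac{d\sigma_i(\lambda)}{t-\lambda}.$$

Let $\mu=\sigma([1-\epsilon,1])$ and $t=1+\delta$, where $0<\delta\le1$. We have $f_i(t)\ge1/3$ and $(\log f_i)''\le f_i''/f_i$. Thus (2.1) gives

$$\delta^{-2}\le\partial_t^2F(t,x)\le6\vartheta\int\frac{d\sigma(\lambda)}{(t-\lambda)^3}\le6\vartheta\,(\mu\delta^{-3}+\epsilon^{-3}).$$

The choice $\delta^2=\epsilon^3/(12\vartheta)$ yields $\mu\ge(\epsilon/(12\vartheta))^{3/2}$. Consequently

$$\|\hat A(x)^ku\|^{1/k}\ge(1-\epsilon)\mu^{1/(2k)}\ge(1-\epsilon)^2\ge1-2\epsilon .$$

Apply to $u$ all words of length at most $k$ in the $N$ coefficient matrices of $\hat A$. The resulting vectors span a subspace of dimension at most $(N+1)^k$, which does not depend on $x$. The compression $\tilde A$ of $\hat A$ to this subspace satisfies $\tilde A(x)^ku=\hat A(x)^ku$. Hence $(1-2\epsilon)\nu(x)\le\|\tilde A(x)\|\le\nu(x)$ for all $x$. Take $B=\tilde A\oplus(-\tilde A)$. □

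### 5.2. A quartic cone

Let $T\in\{\pm1\}^{m\times m\times m\times m}$ be the tensor of Lemma 13 in Appendix A. For $x=(x^1,x^2,x^3,x^4)\in(\mathbb R^m)^4$ put

$$q(x)=\frac1{\sqrt m}\sum_{i,j,k,l}T_{ijkl}\,x^1_ix^2_jx^3_kx^4_l,\qquad p(t,x)=(t^2-\|x\|^2)(t^2-3\|x\|^2)-q(x).$$

Saunderson [19] builds hyperbolic cubics in a similar way from forms that are bounded on the sphere. The gap between norms of $T$ that we exploit is related to the gap between bounded and completely bounded quartic forms in [2].

Lemma 13 and the arithmetic-geometric mean inequality give

$$|q(x)|\le\tfrac34\|x\|^4,\qquad\|\nabla q(x)\|\le C\|x\|^3,\qquad\|\nabla^2q(x)\|\le C\|x\|^2 .$$

The roots of $p(\cdot,x)$ satisfy $t^2=2\|x\|^2\pm\sqrt{\|x\|^4+q(x)}$. They are real and distinct for $x\ne0$, so $p$ is strictly hyperbolic with respect to $(1,0)$. Its cone is $K=\{(t,x):t>\nu(x)\}$, where

$$\nu(x)=\|x\|\,\varphi\big(q(x)/\|x\|^4\big),\qquad\varphi(\xi)=\big(2+\sqrt{1+\xi}\big)^{1/2}.$$

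The function $\nu$ is even, convex, and positive away from the origin, so it is a norm. It satisfies $\nu(x)\le2\|x\|$ and $\|\nabla^2\nu(x)\|\le C/\|x\|$.

**PROPOSITION 11.** *There is an absolute constant $\epsilon\in(0,1/4]$ such that, for all large $m$, every linear map $B:\mathbb R^{4m}\to\mathbb S^r$ satisfying (5.1) for this norm has $\log r\ge c\,m^{1/6}$.*

*Proof.* Let $x$ be a centered Gaussian vector with covariance $I/m$. Then $\mathbb Eq^2=1/m$ and $\mathbb E\|\nabla q\|^2=4$. The moments of $\|x\|$ of orders between $-2$ and $9$ are bounded by absolute constants.

With $\xi=q/\|x\|^4$, Euler's identity gives

$$\nabla\nu^T\nabla q=\big(\varphi(\xi)-4\xi\varphi'(\xi)\big)\frac{4q}{\|x\|}+\varphi'(\xi)\frac{\|\nabla q\|^2}{\|x\|^3}.$$

The first term has expectation $O(m^{-1/2})$. In the second term $\varphi'(\xi)\ge c$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{\|\nabla q\|^2}{\|x\|^3}\ge\frac{16}{\mathbb E(\|\nabla q\|^2\|x\|^3)}\ge c .$$

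So $\mathbb E\,\nabla\nu^T\nabla q\ge c_0$ for large $m$, with an absolute constant $c_0>0$.

Condition (5.1) forces $r\ge2$. Put $\theta=\epsilon^{-1}\log r$, and consider the smooth convex function

$$f(x)=\theta^{-1}\log\operatorname{tr}\exp(\theta B(x)).$$

Since $0\le f-\lambda_{\max}(B)\le\epsilon$, we have $|f(x)-\nu(x)|\le4\epsilon(1+\|x\|)$.

Let $x\ne0$, let $v$ be a unit vector, and put $\tau=\sqrt\epsilon\,\|x\|$. Convexity of $f$ and the bound on $\nabla^2\nu$ give

$$\tau\nabla f(x)^Tv\le f(x+\tau v)-f(x)\le\tau\nabla\nu(x)^Tv+C\epsilon(1+\|x\|).$$

Thus $\|\nabla f(x)-\nabla\nu(x)\|\le C\sqrt\epsilon\,(1+\|x\|^{-1})$. For a sufficiently small absolute constant $\epsilon$, it follows that

$$\mathbb E\,\nabla f^T\nabla q\ge c_0-C\sqrt\epsilon\ge c_0/2 .$$

On the other hand, three Gaussian integrations by parts and Lemma 14 give

$$\mathbb E\,\nabla f^T\nabla q=4m^{-7/2}\,\mathbb E\sum_{i,j,k,l}T_{ijkl}\frac{\partial^4f}{\partial x^1_i\partial x^2_j\partial x^3_k\partial x^4_l}\le C\theta^3m^{-1/2}.$$

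Hence $\theta\ge c\,m^{1/6}$, which proves the proposition. □

**THEOREM 12.** *For all sufficiently large $d=4m+1$, there is a strictly hyperbolic quartic $p$ in $d$ variables with the following properties. Its cone $K$ has an SDP representation and a self-concordant barrier with parameter $4$, but*

$$\omega(K)\ge\exp\big(c\,d^{1/6}/\log d\big).$$

*In particular, $-\log p$ is not a weighted barrier for any SDP representation of $K$, even up to a positive factor and an additive constant.*

*Proof.* Take the polynomial $p$ above. The first two properties follow from the facts quoted at the start of this section. Suppose that $K$ has a self-concordant weighted barrier with parameter $\vartheta$. Lemma 10 and Proposition 11 give

$$c\,m^{1/6}\le C\log(2\vartheta)\log(4m+1),$$

which is the stated bound for large $m$. Finally, a positive factor can be absorbed into the weights. If the last claim failed, we would therefore have $\omega(K)\le4$. □

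## 6. Conclusion

The results leave several questions open.

1. Theorem 9 approaches the exponent $2/3$ only as the dimension grows. We do not know the exponent in a given dimension, or the least dimension in which $\omega$ is unbounded.
2. Can the factor $C_d(\log n)^{d-1}$ in Theorem 7 be replaced by a polynomial in $d$ and $\log n$? Can the order of the representation be bounded in terms of $n$ and $d$?
3. In fixed dimension, does every cone with an SDP representation of order $r$ satisfy $\omega(K)\le r^{2/3+o(1)}$?
4. Pointed hyperbolicity cones of degree two have $\omega(K)\le2$, while Theorem 12 concerns degree four. Our argument does not decide the case of cubics.

## Appendix A. Technical results

**LEMMA 13.** *For every $m$ there is a tensor $T\in\{\pm1\}^{m\times m\times m\times m}$ with the following two properties.*

1. *Its $4$-linear form is at most $12\sqrt m$ in absolute value on unit vectors.*
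2. *Each of the three $m^2\times m^2$ matrices obtained by splitting its indices into two pairs has norm at most $8m$.*

*Proof.* Choose independent uniform signs. By Hoeffding's inequality, the inner product of $T$ with a fixed unit tensor exceeds $\lambda$ in absolute value with probability at most $2e^{-\lambda^2/2}$.

The supremum in the first property is at most twice the maximum over four $1/8$-nets, each of size at most $17^m$. Each norm in the second property is at most twice the maximum over two $1/4$-nets, each of size at most $9^{m^2}$. Take $\lambda=6\sqrt m$ and $\lambda=4m$, respectively. The total probability of failure is at most

$$2\cdot17^{4m}e^{-18m}+6\cdot81^{m^2}e^{-8m^2}<1.\qquad\square$$

**LEMMA 14.** *Let $T$ be as in Lemma 13. Let $B:\mathbb R^{4m}\to\mathbb S^r$ be linear, with coefficient matrices of norm at most $2$. For $\theta>0$ put $f=\theta^{-1}\log\operatorname{tr}\exp(\theta B)$. Then the derivatives of $f$ of orders one to four are bounded, and at every point*

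$$\Big|\sum_{i,j,k,l}T_{ijkl}\frac{\partial^4f}{\partial x^1_i\partial x^2_j\partial x^3_k\partial x^4_l}\Big|\le C\theta^3m^3 .$$

*Proof.* Let $Z=\operatorname{tr}e^{\theta B(x)}$ and $S=e^{\theta B(x)}/Z$, and write $B_\alpha$ for the coefficient matrices. By Duhamel's formula, $\theta^{-\ell}Z^{-1}\partial_{\alpha_1}\cdots\partial_{\alpha_\ell}Z$ is an average of the traces

$$\operatorname{tr}\big(B_{\alpha_1}S^{\tau_1}B_{\alpha_{\pi(2)}}S^{\tau_2}\cdots B_{\alpha_{\pi(\ell)}}S^{\tau_\ell}\big). \tag{A.1}$$

The average is uniform over permutations $\pi$ of $\{2,\dots,\ell\}$ and over $\tau\ge0$ with $\sum_i\tau_i=1$.

For $0<\beta\le1$, the Schatten $(1/\beta)$-norm of $S^\beta$ is $1$. By Hölder's inequality, (A.1) is therefore at most $2^\ell$ in absolute value. Each derivative of $\log Z$ is a fixed integer combination of products of the quantities $Z^{-1}\partial\cdots\partial Z$, with one product for each partition of its indices. This proves boundedness.

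For the fourth derivative, fix a partition, together with the permutations and exponents in (A.1). We claim that the resulting product of traces has the form $\langle X_{\alpha\beta},Y_{\gamma\delta}\rangle$ for some splitting of the four indices into two pairs. Here $X_{\alpha\beta}$ and $Y_{\gamma\delta}$ are vectors of norm at most $4$ in a Euclidean space, and the splitting does not depend on the values of the indices.

If all blocks of the partition have size at most two, scalars suffice. Otherwise there is a block of size $\ell=3$ or $4$. Mark its $\ell$ matrices on a circle of length $1$, with gaps $\tau_1,\dots,\tau_\ell$. For almost all $\tau$, no two marks coincide or are antipodal. As a diameter makes a half turn, the number of marks on one side changes in unit steps from some $j$ to $\ell-j$. So some diameter has exactly two marks on one side.

Cut the trace along this diameter. It becomes the trace of a product of two matrices, and in each of them the exponents of $S$ sum to $1/2$. By Hölder's inequality, a factor with two marks has Frobenius norm at most $4$, and a factor with one mark has Frobenius norm at most $2$. If $\ell=3$, absorb the trace of the remaining singleton block into the factor with one mark. This proves the claim.

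By the second property in Lemma 13, the inner product of $T$ with an array of this form is at most

$$8m\Big(\sum\|X_{\alpha\beta}\|^2\Big)^{1/2}\Big(\sum\|Y_{\gamma\delta}\|^2\Big)^{1/2}\le128m^3$$

in absolute value. Average over the permutations and exponents, sum over the partitions, and multiply by $\theta^3$. □
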